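# Sharp Orders of Accuracy for Simple Wasserstein Barycenter Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reference and pairwise algorithms analyzed by von Lindheim approximate a Wasserstein-2 barycenter by averaging optimal plans between the input measures. The pairwise algorithm also returns an interval that contains the optimal cost. We ask where in this interval the optimum lies, and how large the actual errors are. To this end, we contract the inputs towards their barycenter by a factor $\varepsilon$. For arbitrary compactly supported inputs, the interval has relative length $c\varepsilon^2+o(\varepsilon^2)$, where $c$ is a curvature term. Up to $o(\varepsilon^2)$, the optimum lies at one third of the interval and both algorithms are exact. For smooth instances, the relative error of the reference algorithm has order $\varepsilon^4$. That of the pairwise algorithm has order $\varepsilon^6$ if the support is full-dimensional, but in general only $\varepsilon^4$ otherwise. One additional matrix multiplication gives order $\varepsilon^6$ in both cases and retains the worst-case factor $2$. We quantify the effect of discretization and show by explicit examples that these orders are sharp.

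## 1 Introduction

Wasserstein barycenters [1] are a standard way to average images, shapes and other data that can be modeled as probability measures. Their computation is NP-hard [3]. Polynomial-time guarantees include a $2$-approximation [9] and an approximation scheme [23], both based on linear programming. In practice, one often uses a fixed-point iteration that needs only two-marginal optimal transport (OT) [4, 12].

Von Lindheim [16] studies a single step of this iteration, see also [17]. His reference algorithm starts from one of the inputs, and his pairwise algorithm mixes the results over all references. Both the pairwise algorithm and the reference algorithm with a random reference have the sharp worst-case ratio $2$. The pairwise algorithm also computes bounds $L$ and $U$ on the optimal cost, and hence an error certificate $\eta=U/L$. On the benchmark of nested ellipses in [16], the certified error is $1.64\%$, whereas the actual errors are $0.61\%$ for the reference algorithm and $0.12\%$ for the pairwise algorithm. Worst-case analysis does not distinguish these three quantities.

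Beyond the worst case, one step is known to be exact for compatible families, in which optimal maps compose to optimal maps [4, 8, 24]. There are also bounds for linearized OT distances near such families [19]. The following questions do not seem to have been considered:

- Where in $[L,U]$ does the optimal cost lie?
- Does the certificate have the same order as the actual error?
- When does mixing over the references improve this order?

We answer them by moving the inputs along geodesics towards their barycenter, so that their distances to it are multiplied by $\varepsilon$. This is possible for every instance. Without any regularity assumption, we show in Theorem 4.5 that
$$
L=V\varepsilon^2-\kappa\varepsilon^4+o(\varepsilon^4),\qquad \text{optimal cost}=V\varepsilon^2,\qquad U=V\varepsilon^2+2\kappa\varepsilon^4+o(\varepsilon^4),
$$
where $\kappa\ge0$ is a weighted sum of sectional curvatures. The outputs of both algorithms have cost $V\varepsilon^2+o(\varepsilon^4)$. To leading order, the certificate therefore measures curvature rather than the error of the algorithms.

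For smooth instances, Theorem 4.9 identifies the leading errors. Mixing cancels the part of the error that is tangential to the support of the barycenter and leaves the normal part unchanged. Applying the averaging matrix of [16] twice removes both parts at no additional OT cost. It also yields the optimal value up to a relative error $O(\varepsilon^4)$.

The curvature of the Wasserstein space was computed formally by Otto [20] and for smooth densities by Lott [18]. Gigli [14] defined it at general measures for Lipschitz vector fields. On finite-dimensional manifolds, the effect of curvature on means can be read off from Taylor expansions of the distance, see Pennec [21]. Our main tool, Proposition 4.4, is such an expansion for the Wasserstein distance and the optimal plans at an arbitrary, possibly singular, barycenter.

Section 2 introduces the contracted instances and Section 3 the algorithms. Section 4 contains the analysis. In Section 5, we show sharpness using ellipses and polygons. Section 6 concludes the paper.

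## 2 Barycenter Problem and Contracted Instances

We write $|\cdot|$ for the Euclidean norm and $\mathcal W$ for the Wasserstein-2 distance. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of the underlying probability measure. Let $\mu^1,\dots,\mu^N$ be compactly supported probability measures on $\mathbb R^d$, not all equal, and let $\lambda_i>0$ sum to one. A barycenter is a minimizer of
$$
\Psi(\nu)=\sum_i\lambda_i\mathcal W^2(\nu,\mu^i).
$$
Barycenters exist [1]. We fix one, denote it by $\rho$, and set $V=\Psi(\rho)>0$.

A *self-coupling* is a pair $(Z,Z')$ of random vectors that both have law $\rho$. For such a pair, we write $H=Z'-Z$ and $\Delta f=f(Z')-f(Z)$.

The maps from a barycenter to the inputs are automatically Lipschitz. This is known, compare [1, 10], and we include the short proof.

**Lemma 2.1.** *There are $\Lambda\le1/\min_i\lambda_i$ and $\Lambda$-Lipschitz fields $u_i\colon\operatorname{supp}\rho\to\mathbb R^d$ such that $\mathrm{id}+u_i$ is an optimal map from $\rho$ to $\mu^i$ and $\sum_i\lambda_iu_i=0$. Moreover, every self-coupling satisfies*
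$$
|\mathbb E\,u_i(Z)\cdot H|\le\tfrac\Lambda2\|H\|^2,\qquad|\mathbb E\,u_i(Z')\cdot H|\le\tfrac\Lambda2\|H\|^2.\tag{2.1}
$$

*Proof.* For any coupling $(X_1,\dots,X_N)$ of the inputs and $\bar X=\sum_i\lambda_iX_i$, we have
$$
V\le\sum_i\lambda_i\|X_i-\bar X\|^2=\sum_i\lambda_i\|X_i\|^2-\|\bar X\|^2.
$$
Glue optimal plans from $\rho$ to the inputs to obtain $(Z,X_1,\dots,X_N)$. Then $V=\sum_i\lambda_i\|X_i-\bar X\|^2+\|\bar X-Z\|^2$. Hence $Z=\bar X$, and this coupling maximizes $\|\bar X\|$.

In particular, $(X_i,Z-\lambda_iX_i)$ is an optimal coupling of its two marginals, so its support is monotone. For $(z,x)$ and $(z',x')$ in the support of $(Z,X_i)$, this means
$$
\lambda_i|x-x'|^2\le(x-x')\cdot(z-z'),\quad\text{that is,}\quad\Big|x-x'-\frac{z-z'}{2\lambda_i}\Big|\le\frac{|z-z'|}{2\lambda_i}.
$$
Thus $X_i=Z+u_i(Z)$ with a $1/\lambda_i$-Lipschitz field $u_i$, and $\sum_i\lambda_iu_i=0$.

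For a self-coupling, optimality gives $\mathbb E(Z+u_j(Z))\cdot H\le0$. Since $\mathbb E\,Z\cdot H=-\frac12\|H\|^2$, we get $\mathbb E\,u_j(Z)\cdot H\le\frac12\|H\|^2$ for all $j$. Together with $\lambda_iu_i=-\sum_{j\ne i}\lambda_ju_j$, this proves the first bound in (2.1). The second follows by exchanging $Z$ and $Z'$. ∎

**Definition 2.2.** For $0<\varepsilon<1$, the *contracted instance* consists of the measures
$$
\mu^i_\varepsilon=(T_i)_\#\rho,\qquad T_i=\mathrm{id}+\varepsilon u_i.
$$
We denote its objective by $\Psi_\varepsilon$ and the relative error of a measure $\nu$ by $R(\nu)=\Psi_\varepsilon(\nu)/\min\Psi_\varepsilon-1$.

The next lemma is a variance inequality of the type found in [2, 11].

**Lemma 2.3.** *We have $\min\Psi_\varepsilon=\Psi_\varepsilon(\rho)=\varepsilon^2V$, and*
$$
(1-\varepsilon)\frac{\mathcal W^2(\nu,\rho)}{\varepsilon^2V}\le R(\nu)\le\frac{\mathcal W^2(\nu,\rho)}{\varepsilon^2V}.\tag{2.2}
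$$

*Proof.* For a coupling $(Y,Z)$ of $\nu$ and $\rho$, we have $\sum_i\lambda_i\|Y-T_i(Z)\|^2=\|Y-Z\|^2+\varepsilon^2V$. Hence $\Psi_\varepsilon(\nu)\le\mathcal W^2(\nu,\rho)+\varepsilon^2V$. Conversely,
$$
\|Y-T_i(Z)\|^2=(1-\varepsilon)\|Y-Z\|^2+\varepsilon\|Y-Z-u_i(Z)\|^2-\varepsilon(1-\varepsilon)\|u_i\|^2.
$$
Minimize over the coupling for each $i$, sum with weights $\lambda_i$, and use $\Psi(\nu)\ge V$. This gives $\Psi_\varepsilon(\nu)\ge(1-\varepsilon)\mathcal W^2(\nu,\rho)+\varepsilon^2V$. ∎

## 3 Algorithms Based on Pairwise Plans

### 3.1 Reference and Pairwise Algorithms

We write the algorithms of [16] in terms of one operator. Choose optimal plans $\pi^{ij}$ between $\mu^i$ and $\mu^j$, with $\pi^{ji}$ the transpose of $\pi^{ij}$. Draw indices $i,j$ independently according to $\lambda$, then draw $(x,x')$ from $\pi^{ij}$, and set $\xi=(i,x)$, $\xi'=(j,x')$. The pair $(\xi,\xi')$ is exchangeable, so
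$$
Af(\xi)=\mathbb E[f(\xi')\mid\xi]
$$
defines a self-adjoint contraction on $L^2$. For discrete inputs, $A$ is the matrix with blocks $\lambda_j\operatorname{diag}(\mu^i)^{-1}\pi^{ij}$.

Let $X(i,x)=x$. The *reference algorithm* with reference $k$ and the *pairwise algorithm* return, respectively,
$$
\tilde\nu^k=(AX)(k,\cdot)_\#\mu^k,\qquad\tilde\nu=\sum_k\lambda_k\tilde\nu^k.
$$
With the displacement $D=AX-X$, set
$$
L=\sum_{i<j}\lambda_i\lambda_j\mathcal W^2(\mu^i,\mu^j),\qquad U=\|X(\xi')-AX(\xi)\|^2=2L-\|D\|^2.
$$
Then $L\le\min\Psi\le\Psi(\tilde\nu)\le U$ by [16, Prop. 4.2 and Rem. 4.6], whose gluing arguments apply to general measures. The certificate is $\eta=U/L$.

### 3.2 Double Averaging Algorithm

Once the plans are known, applying $A$ is cheap, which suggests the following variant. Powers of block matrices of pairwise alignments are familiar from vector diffusion maps [22].

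> **Algorithm 1 (double averaging).**
>
> **Input:** measures $\mu^1,\dots,\mu^N$ and weights $\lambda$.
>
> 1. Compute $\pi^{ij}$ for $i<j$ and form $A$.
> 2. Compute $Y=A(AX)$.
>
> **Output:** the measures $\check\nu^k=Y(k,\cdot)_\#\mu^k$, or their mixture $\check\nu=\sum_k\lambda_k\check\nu^k$.

For discrete inputs, $\check\nu^k$ has at most as many atoms as $\mu^k$.

## 4 Analysis

First, we check that the second multiplication preserves the worst-case guarantee.

**Proposition 4.1.** *For all inputs,*
$$
\Psi(\check\nu)\le\sum_k\lambda_k\Psi(\check\nu^k)\le U+\|AD\|^2\le2L\le2\min\Psi.
$$

*Proof.* The first inequality is convexity of $\Psi$. Conditionally on the indices $(k,j)$, the pair $(A^2X(\xi),X(\xi'))$ couples $\check\nu^k$ and $\mu^j$. Hence the sum is at most
$$
\|X(\xi')-A^2X(\xi)\|^2=U+\|AX-A^2X\|^2=U+\|AD\|^2\le U+\|D\|^2=2L.\qquad∎
$$

From now on, the algorithms are applied to the contracted instance, with any choice of optimal plans. The symbols $A,D,L,U,\eta$ refer to this instance. Asymptotic statements concern $\varepsilon\to0$ with $\rho$, $u_i$ and $\lambda$ fixed.

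We assume $\Lambda\varepsilon\le1/4$. Then each $T_i$ is injective, so plans between $\mu^i_\varepsilon$ and $\mu^j_\varepsilon$ correspond to self-couplings via $(T_i(Z),T_j(Z'))$. We denote the increment belonging to $\pi^{ij}$ by $H_{ij}$. We also relabel the point $(i,T_i(z))$ as $(i,z)$. With $Z(i,z)=z$ and $u(i,z)=u_i(z)$, we then have
$$
X=Z+\varepsilon u.
$$

### 4.1 Arbitrary Inputs

A field $w\in L^2(\rho;\mathbb R^d)$ is *divergence-free* if $\int\nabla f\cdot w\,\mathrm d\rho=0$ for all $f\in C_c^\infty(\mathbb R^d)$. Let $Q$ be the orthogonal projection onto these fields and $P=I-Q$. A family of self-couplings indexed by $t\to0$ is *admissible* if $\|H\|=O(t)$. We need three first-order facts, compare [5, Ch. 8] and [6].

**Lemma 4.2.** *Let $v\in L^2(\rho;\mathbb R^d)$.*

1. *There is an admissible family with $\|H-tQv(Z)\|=o(t)$.*
2. *Every admissible family satisfies $\mathbb E\,Pv(Z)\cdot H=o(t)$.*
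3. *We have $\mathcal W((\mathrm{id}+tv)_\#\rho,\rho)=t\|Pv\|+o(t)$.*

*Proof.* (1) The constant curve $\rho$ solves the continuity equation with velocity $w=Qv$. By the superposition principle [5, Thm. 8.2.1], there is a random absolutely continuous curve $(Z_s)_{s\in[0,1]}$ with $\dot Z_s=w(Z_s)$ and $Z_s\sim\rho$ for all $s$. For any Lipschitz field $g$,
$$
\|w(Z_s)-w(Z_0)\|\le2\|w-g\|+s\operatorname{Lip}(g)\|w\|.
$$
So the left-hand side tends to zero as $s\to0$, and $(Z_0,Z_t)$ is the required family.

(2) For $f\in C_c^\infty$, the identity $\mathbb E\Delta f=0$ gives $\mathbb E\nabla f(Z)\cdot H=O(t^2)$. Such gradients are dense in the range of $P$.

(3) The squared distance is the minimum of $\|H-tv(Z)\|^2$ over self-couplings, and minimizers satisfy $\|H\|\le2t\|v\|$. By (2), for admissible families this expression equals $\|H-tQv(Z)\|^2+t^2\|Pv\|^2+o(t^2)$. Now use (1). ∎

Since $\rho$ may be singular, the fields $u_j$ need not be differentiable $\rho$-almost everywhere. Summation by parts avoids this difficulty. Up to sign, the resulting fields are values of Gigli's normal tensor [14].

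**Lemma 4.3.** *There are unique divergence-free fields $\omega_{ij}$ such that every admissible family satisfies*
$$
\mathbb E\,u_i(Z)\cdot\Delta u_j=\mathbb E\,\omega_{ij}(Z)\cdot H+o(t).\tag{4.1}
$$
*They fulfill $\omega_{ij}=-\omega_{ji}$ and $\sum_j\lambda_j\omega_{ij}=0$. If $u_j=\nabla\varphi_j$ on $\operatorname{supp}\rho$ with $\varphi_j$ smooth, then $\omega_{ij}=Q(\nabla^2\varphi_j\,u_i)$.*

*Proof.* For $v\in L^2(\rho;\mathbb R^d)$, the identity $\mathbb E\Delta(u_i\cdot v)=0$ gives
$$
|\mathbb E\,u_i(Z)\cdot\Delta v|=|\mathbb E\,v(Z')\cdot\Delta u_i|\le\Lambda\|v\|\,\|H\|.\tag{4.2}
$$
For $v\in C_c^\infty$ with Jacobian $Jv$, set $B_iv=Q((Jv)^{\mathrm T}u_i)$. Taylor's formula and Lemma 4.2(2) yield
$$
\mathbb E\,u_i(Z)\cdot\Delta v=\mathbb E\,B_iv(Z)\cdot H+o(t).\tag{4.3}
$$
Apply this to the family that Lemma 4.2(1) provides for the field $B_iv$. With (4.2), we obtain $\|B_iv\|\le\Lambda\|v\|$. Hence $B_i$ extends to a bounded operator on $L^2(\rho;\mathbb R^d)$. By (4.2) and density, (4.3) holds for all $v$.

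Set $\omega_{ij}=B_iu_j$. Linearity gives $\sum_j\lambda_j\omega_{ij}=0$, and uniqueness follows from Lemma 4.2(1). The same lemma gives antisymmetry, because
$$
\mathbb E[u_i(Z)\cdot\Delta u_j+u_j(Z)\cdot\Delta u_i]=-\mathbb E\,\Delta u_i\cdot\Delta u_j=O(t^2).\qquad∎
$$

We can now expand the pairwise distances and plans.

**Proposition 4.4.** *We have*
$$
\|H_{ij}\|\le4\Lambda\varepsilon^2\|u_i\|,\qquad\mathcal W^2(\mu^i_\varepsilon,\mu^j_\varepsilon)\ge\varepsilon^2\|u_i-u_j\|^2-2\Lambda^2\varepsilon^4\|u_i\|^2.\tag{4.4}
$$
*Moreover,*
$$
\|H_{ij}-\varepsilon^2\omega_{ij}(Z)\|=o(\varepsilon^2),\qquad\mathcal W^2(\mu^i_\varepsilon,\mu^j_\varepsilon)=\varepsilon^2\|u_i-u_j\|^2-\varepsilon^4\|\omega_{ij}\|^2+o(\varepsilon^4).\tag{4.5}
$$

*Proof.* For any self-coupling, expanding the square gives
$$
\|T_j(Z')-T_i(Z)\|^2=\varepsilon^2\|u_i-u_j\|^2+q-\ell,\tag{4.6}
$$
where
$$
q=\|H\|^2+2\varepsilon\,\mathbb E(u_j(Z')-u_i(Z))\cdot H,\qquad\ell=2\varepsilon^2\,\mathbb E\,u_i(Z)\cdot\Delta u_j.
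$$
By (2.1), we have $|q-\|H\|^2|\le2\Lambda\varepsilon\|H\|^2$, so $q\ge\frac12\|H\|^2$. Also, $|\ell|\le2\Lambda\varepsilon^2\|u_i\|\|H\|$. Hence $\ell-q\le2\Lambda^2\varepsilon^4\|u_i\|^2$. Comparison with $Z'=Z$ shows that an optimal coupling has $q\le\ell$. This proves (4.4).

In particular, the optimal couplings are admissible for $t=\varepsilon^2$. For any such admissible family, (4.1) gives
$$
q-\ell=\|H-\varepsilon^2\omega_{ij}(Z)\|^2-\varepsilon^4\|\omega_{ij}\|^2+o(\varepsilon^4).
$$
By Lemma 4.2(1), there is a family for which the first term is $o(\varepsilon^4)$. The optimal family must then have the same property, which proves (4.5). ∎

**Theorem 4.5 (one-third rule).** *Let $\kappa=\sum_{i<j}\lambda_i\lambda_j\|\omega_{ij}\|^2$. For arbitrary compactly supported inputs, the following hold.*

1. *Whenever $\Lambda\varepsilon\le1/4$, we have $\eta\le1+23\Lambda^2\varepsilon^2$.*
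2. *We have $L=\varepsilon^2V-\kappa\varepsilon^4+o(\varepsilon^4)$ and $U=\varepsilon^2V+2\kappa\varepsilon^4+o(\varepsilon^4)$. Consequently,*
$$
\eta=1+\frac{3\kappa}V\varepsilon^2+o(\varepsilon^2),\qquad\min\Psi_\varepsilon=L+\frac{U-L}3+o(\varepsilon^4).
$$
3. *The relative errors of $\tilde\nu^k$, $\tilde\nu$, $\check\nu^k$ and $\check\nu$ are all $o(\varepsilon^2)$.*

*Proof.* We have $\sum_{i<j}\lambda_i\lambda_j\|u_i-u_j\|^2=V$. Since $AX$ is a conditional expectation,
$$
\begin{aligned}
U&=\|X(\xi')-Z(\xi)\|^2-\|AX-Z\|^2\\
&=\varepsilon^2V+\sum_{i,j}\lambda_i\lambda_j\big(\|H_{ij}\|^2+2\varepsilon\,\mathbb E\,u_j(Z')\cdot H_{ij}\big)-\|AX-Z\|^2.
\end{aligned}\tag{4.7}
$$
Set $\delta=\Lambda\varepsilon\le1/4$. From (2.1) and (4.4), we get $L\ge(1-\delta^2)\varepsilon^2V$ and $U\le(1+20\delta^2)\varepsilon^2V$. This implies (1).

Next, using $\sum_j\lambda_ju_j=0$, we have
$$
(AZ-Z)(i,z)=\sum_j\lambda_j\mathbb E[H_{ij}\mid Z=z],\qquad Au(i,z)=\sum_j\lambda_j\mathbb E[u_j(z+H_{ij})-u_j(z)\mid Z=z].
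$$
By (4.5) and $\sum_j\lambda_j\omega_{ij}=0$, the first function has norm $o(\varepsilon^2)$. By (4.4), the second has norm $O(\varepsilon^2)$. Therefore
$$
\|AX-Z\|=o(\varepsilon^2),\qquad\|A^2X-Z\|\le\|AX-Z\|+\|AZ-Z\|=o(\varepsilon^2).
$$
Thus every output is at distance $o(\varepsilon^2)$ from $\rho$, and (3) follows from (2.2).

Summing (4.5) gives the expansion of $L$. Inserting (2.1), (4.5) and $\|AX-Z\|=o(\varepsilon^2)$ into (4.7) gives that of $U$. ∎

**Remark 4.6.** For smooth gradient fields, $\omega_{ij}=\frac12Q[u_i,u_j]$, where $[\cdot,\cdot]$ is the Lie bracket. Thus $3\|\omega_{ij}\|^2$ is Otto's unnormalized sectional curvature [20]. If $\kappa>0$, then the ratio of the actual error to the certified error tends to zero. If $\rho$ is finitely supported, then $Q=0$ and $\kappa=0$. Finely discretized shapes are better described by Proposition 4.10 below, where the resolution may depend on $\varepsilon$.

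### 4.2 Smooth Instances

We call an instance *smooth* if the following two conditions hold:

- The measure $\rho$ has a smooth, strictly positive density on a compact, oriented, smooth submanifold $M\subset\mathbb R^d$, possibly with boundary.
- We have $u_i=\nabla\varphi_i$ on $M$ with $\varphi_i\in C_c^\infty(\mathbb R^d)$.

This includes curves, surfaces and smooth domains. Subtracting the weighted mean, we may assume $\sum_i\lambda_i\varphi_i=0$. We write $v=v^\top+v^\perp$ for the parts of a field tangential and normal to $M$.

Fix an integer $s>\frac12\dim M+3$ and let $\mathcal H$ be the Sobolev space $H^s(M;\mathbb R^d)\subset C^3$. We use two standard facts.

**(F1)** The projection $Q$ is bounded on $\mathcal H$. The fields in $Q\mathcal H$ are tangent to $M$ and $\partial M$, and their flows preserve $\rho$. For $v\in\mathcal H$, we have $Pv=\nabla g$ on $M$ for some $g\in C_c^2(\mathbb R^d)$ with $\|g\|_{C^2}\le C\|v\|_{\mathcal H}$.

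Indeed, let $f\in H^{s+1}(M)$ solve the weighted Neumann problem $\operatorname{div}_\rho\nabla_Mf=\operatorname{div}_\rho v^\top$, $\partial_nf=v\cdot n$, with mean zero on each component. Then $v^\top-\nabla_Mf$ is divergence-free. The remainder is the gradient on $M$ of $g(z+y)=f(z)+v^\perp(z)\cdot y$, defined for small normal vectors $y$, extended across $\partial M$ and cut off.

**(F2)** The $\rho$-preserving $H^s$-diffeomorphisms of $M$ form a smooth Hilbert manifold $\mathcal D$. Its inclusion into $\mathcal H$ is smooth, and its tangent space at $\mathrm{id}$ is $Q\mathcal H$. This is due to Ebin and Marsden [13, Secs. 4 and 8].

**Lemma 4.7.** *For a smooth instance and small $\varepsilon$, the plan $\pi^{ij}$ is unique. It is induced by $\nabla\Phi_{ij}$, where $\frac12I\preceq\nabla^2\Phi_{ij}\preceq2I$ on $\mathbb R^d$. Its increment is a function of $z$ with*
$$
H_{ij}=\varepsilon^2\omega_{ij}+\varepsilon^3c_{ij}+O(\varepsilon^4)\quad\text{in }\mathcal H,\tag{4.8}
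$$
*where $c_{ij}\in Q\mathcal H$ and $\sum_{i,j}\lambda_i\lambda_jc_{ij}=0$.*

*Proof.* Let $E$ be the span of $\varphi_1,\dots,\varphi_N$. Consider the smooth map $F\colon E\times E\times\mathcal D\to Q\mathcal H$,
$$
F(a,b,\sigma)=Q\big[(I+\nabla^2a)(\sigma+\nabla b\circ\sigma-\mathrm{id}-\nabla a)\big].\tag{4.9}
$$
It vanishes at $(0,0,\mathrm{id})$, where its derivative in $\sigma$ is the identity of $Q\mathcal H$. The implicit function theorem gives a locally unique smooth solution $\sigma(a,b)$ of $F=0$. Set $\sigma_{ij}=\sigma(\varepsilon\varphi_i,\varepsilon\varphi_j)$.

For this solution, the bracket in (4.9) is $O(\varepsilon)$ in $\mathcal H$. By (F1), it equals $\nabla g$ on $M$ with $\|g\|_{C^2}=O(\varepsilon)$. Extend $T_i$ to the diffeomorphism $\mathrm{id}+\varepsilon\nabla\varphi_i$ of $\mathbb R^d$ and put $\Phi_{ij}=\frac12|\cdot|^2+g\circ T_i^{-1}$. Then
$$
\nabla^2\Phi_{ij}=I+O(\varepsilon),\qquad\nabla\Phi_{ij}\circ T_i=T_j\circ\sigma_{ij}\quad\text{on }M.
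$$
The gradient of a differentiable convex function induces the unique optimal plan. Hence $H_{ij}=\sigma_{ij}-\mathrm{id}$.

Since $Q$ annihilates gradients, $F(a,0,\mathrm{id})=F(0,b,\mathrm{id})=0$. Thus $\sigma(a,0)=\sigma(0,b)=\mathrm{id}$, and
$$
\sigma(a,b)=\mathrm{id}+B(a,b)+C_1(a,a,b)+C_2(a,b,b)+O\big((|a|+|b|)^4\big)
$$
with multilinear maps $B,C_1,C_2$. By (4.5), $B(\varphi_i,\varphi_j)=\omega_{ij}$, which gives (4.8). Each cubic term is linear in one of $a,b$, so $\sum_i\lambda_i\varphi_i=0$ implies $\sum_{i,j}\lambda_i\lambda_jc_{ij}=0$. Finally, for $f\in C_c^\infty$,
$$
0=\int(f\circ\sigma_{ij}-f)\,\mathrm d\rho=\varepsilon^3\int\nabla f\cdot c_{ij}\,\mathrm d\rho+O(\varepsilon^4),
$$
so $c_{ij}$ is divergence-free. ∎

The next lemma describes which errors are removed by mixing.

**Lemma 4.8.** *Let $v_1,\dots,v_N\in\mathcal H$ satisfy $\sum_k\lambda_kv_k=0$, and let $\nu_t=\sum_k\lambda_k(\mathrm{id}+tv_k)_\#\rho$. Then*
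$$
\mathcal W(\nu_t,\rho)=t\Big(\sum_k\lambda_k\|v_k^\perp\|^2\Big)^{1/2}+O(t^{3/2}).
$$

*Proof.* The lower bound follows from $\operatorname{dist}(z+tv_k(z),M)\ge t|v_k^\perp(z)|-Ct^2$.

For the upper bound, choose a smooth $\chi\colon M\to[0,1]$ with $|\nabla\chi|\le C/t$ that vanishes near $\partial M$ and equals one at distance at least $t$ from $\partial M$. Let $F_k^r$, $0\le r\le t$, be the flow of $\chi v_k^\top$, and let $p_k^r$ be the density of $(F_k^r)_\#\rho$ with respect to $\rho$.

Trajectories have length $O(t)$. So there is a boundary layer $M_t$ with $\rho(M_t)=O(t)$ such that trajectories starting or ending outside $M_t$ stay where $\chi=1$. Along trajectories, $\log p_k^r$ changes at the rate $-\operatorname{div}_\rho(\chi v_k^\top)$. Hence $C^{-1}\le p_k^r\le C$ everywhere, and $|p_k^r-1|\le Ct$ outside $M_t$.

Since $\sum_k\lambda_kv_k^\top=0$, the curve $\rho_r=\sum_k\lambda_kp_k^r\rho$ solves the continuity equation with velocity
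$$
\frac{\sum_k\lambda_k(p_k^r-1)\chi v_k^\top}{\sum_k\lambda_kp_k^r}.
$$
Its norm in $L^2(\rho_r)$ is $O(t^{1/2})$. By [5, Thm. 8.3.1], we get $\mathcal W(\rho_t,\rho)=O(t^{3/2})$.

Moreover, $F_k^t-\mathrm{id}-tv_k^\top$ is $O(t)$ on $M_t$ and $O(t^2)$ elsewhere, so its norm is $O(t^{3/2})$. Coupling $z+tv_k(z)$ with $F_k^t(z)$ now bounds $\mathcal W(\nu_t,\rho_t)$ by the asserted expression. ∎

Combining these lemmas gives the orders of the three algorithms.

**Theorem 4.9.** *For a smooth instance, let $e_k=\sum_j\lambda_j\nabla^2\varphi_j\,\omega_{kj}$.*

1. *The reference algorithm satisfies*
$$
R(\tilde\nu^k)=\frac{\|Pe_k\|^2}V\varepsilon^4+o(\varepsilon^4).
$$
2. *The pairwise algorithm satisfies*
$$
R(\tilde\nu)=\frac{\sum_k\lambda_k\|e_k^\perp\|^2}V\varepsilon^4+o(\varepsilon^4).
$$
*If all $e_k^\perp$ vanish, in particular if $\dim M=d$, then $R(\tilde\nu)=O(\varepsilon^6)$.*
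3. *Algorithm 1 satisfies $R(\check\nu^k)=O(\varepsilon^6)$ for every $k$, and $R(\check\nu)=O(\varepsilon^6)$.*
4. *The optimal value is*
$$
\min\Psi_\varepsilon=L+\tfrac12\langle D,AD\rangle+O(\varepsilon^6).
$$

*Proof.* Let $w_k=\sum_j\lambda_jc_{kj}\in Q\mathcal H$. By Lemmas 4.3 and 4.7, we have $\sum_k\lambda_kw_k=\sum_k\lambda_ke_k=0$. Uniformly on $M$,
$$
AZ(k,\cdot)=\mathrm{id}+\varepsilon^3w_k+O(\varepsilon^4),\qquad\varepsilon Au(k,\cdot)=\varepsilon^3e_k+O(\varepsilon^4).\tag{4.10}
$$
Hence
$$
AX(k,\cdot)=\mathrm{id}+\varepsilon^3(w_k+e_k)+O(\varepsilon^4).\tag{4.11}
$$

(1) Since $Pw_k=0$, Lemma 4.2(3) gives $\mathcal W(\tilde\nu^k,\rho)=\varepsilon^3\|Pe_k\|+o(\varepsilon^3)$. Apply (2.2).

(2) Since $w_k^\perp=0$, Lemma 4.8 with $t=\varepsilon^3$ gives
$$
\mathcal W(\tilde\nu,\rho)=\varepsilon^3\Big(\sum_k\lambda_k\|e_k^\perp\|^2\Big)^{1/2}+O(\varepsilon^4).
$$
Both claims follow from (2.2).

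(3) The fields $w_j+e_j$ are Lipschitz and have weighted sum zero. Therefore
$$
A(AX-Z)(k,z)=\varepsilon^3\sum_j\lambda_j(w_j+e_j)(z+H_{kj}(z))+O(\varepsilon^4)=O(\varepsilon^4).
$$
By (4.10), $A^2X(k,\cdot)=\mathrm{id}+\varepsilon^3w_k+O(\varepsilon^4)$. Up to $O(\varepsilon^4)$, this is the flow of $w_k$ at time $\varepsilon^3$, which preserves $\rho$. Thus $\mathcal W(\check\nu^k,\rho)=O(\varepsilon^4)$. Now use (2.2) and convexity of $\Psi_\varepsilon$.

(4) Fix $i,j$, write $H=H_{ij}$, and set
$$
v=H+\varepsilon(\nabla^2\varphi_i+\nabla^2\varphi_j)H-\varepsilon^2\nabla^2\varphi_j\,u_i=O(\varepsilon^2).
$$
Expand the equation $F(\varepsilon\varphi_i,\varepsilon\varphi_j,\sigma_{ij})=0$. The fields $u_i$, $u_j$, $\nabla^2\varphi_i\,u_i$ and $\nabla^2\varphi_i\,u_j+\nabla^2\varphi_j\,u_i$ are gradients, so we obtain $Qv=O(\varepsilon^4)$. By (4.8), also $PH=O(\varepsilon^4)$. Consequently,
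$$
\langle v,H\rangle=\langle Qv,H\rangle+\langle v,PH\rangle=O(\varepsilon^6).
$$
Let $q_{ij},\ell_{ij}$ be the terms in (4.6) for the optimal plan. Taylor's formula and $\mathbb E\Delta\varphi_i=\mathbb E\Delta\varphi_j=0$ give
$$
q_{ij}=\langle H+\varepsilon(\nabla^2\varphi_i+\nabla^2\varphi_j)H,H\rangle+O(\varepsilon^7),\qquad\ell_{ij}=2\varepsilon^2\langle\nabla^2\varphi_j\,u_i,H\rangle+O(\varepsilon^6).
$$
Thus $q_{ij}=\ell_{ij}/2+O(\varepsilon^6)$. Summing (4.6), we get
$$
\varepsilon^2V-L=\frac14\sum_{i,j}\lambda_i\lambda_j\ell_{ij}+O(\varepsilon^6)=\frac{\varepsilon^2}2\langle u,Au\rangle+O(\varepsilon^6).
$$
Finally, $D=(AX-Z)-\varepsilon u$, and both $AX-Z$ and $\varepsilon Au$ are $O(\varepsilon^3)$ by (4.10) and (4.11). Since $A$ is self-adjoint, $\langle D,AD\rangle=\varepsilon^2\langle u,Au\rangle+O(\varepsilon^6)$. ∎

### 4.3 Discretized Inputs

The algorithms are run on discrete measures. We transfer the results to this setting using the duality-gap argument for the stability of regular maps, see [7, 15].

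**Proposition 4.10.** *Consider a smooth instance with $\varepsilon$ small. Replace the $\mu^i_\varepsilon$ by discrete measures $\alpha^i$ with $\mathcal W(\alpha^i,\mu^i_\varepsilon)\le\tau\le\frac12\varepsilon\sqrt V$.*

1. *Each output moves by at most $22\tau$ in $\mathcal W$.*
2. *If an algorithm has relative error $O(\varepsilon^r)$ in Theorem 4.9, then its relative error for the discrete problem is $O(\varepsilon^r+\tau^2/\varepsilon^2)$.*
3. *The numbers $L$, $U$ and the optimal cost change by $O(\varepsilon\tau)$. In particular, the one-third rule persists if $\tau=o(\varepsilon^3)$.*

*Proof.* If $\frac12I\preceq\nabla^2\Phi\preceq2I$, then $G_\Phi(x,y)=\Phi(x)+\Phi^*(y)-x\cdot y$ satisfies
$$
\tfrac14|y-\nabla\Phi(x)|^2\le G_\Phi(x,y)\le|y-\nabla\Phi(x)|^2.\tag{4.12}
$$
For given marginals, the optimal plans are the minimizers of $\int G_\Phi\,\mathrm d\pi$.

(1) We have $\mathcal W((\nabla\Phi_{ij})_\#\alpha^i,\alpha^j)\le3\tau$. By (4.12), every optimal plan between $\alpha^i$ and $\alpha^j$ satisfies $\|y-\nabla\Phi_{ij}(x)\|\le6\tau$.

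We return to the coordinates of Section 3. Let $A_\alpha$ be the averaging operator of the discrete inputs, and set
$$
\bar Af(i,x)=\sum_j\lambda_jf(j,\nabla\Phi_{ij}(x)).
$$
The operator $\bar A$ extends $A$ and at most doubles Lipschitz constants in $x$. Consider the norm $\max_i\|f(i,\cdot)\|_{L^2(\alpha^i)}$. In this norm, $A_\alpha$ is a contraction, and $A_\alpha f-\bar Af$ is bounded by $6\tau\operatorname{Lip}(f)$. Hence $A_\alpha X-\bar AX$ and $A_\alpha^2X-\bar A^2X$ are bounded by $6\tau$ and $18\tau$, respectively. Since $\bar AX$ and $\bar A^2X$ are $4$-Lipschitz, (1) follows.

(2) Let $\Phi_i=\frac12|\cdot|^2+\varepsilon\varphi_i$, and let $\Psi_\alpha$ be the discrete objective. As $\sum_i\lambda_i\Phi_i=\frac12|\cdot|^2$, there is a constant $c$ independent of $\nu$ such that
$$
\Psi_\alpha(\nu)=c+2\sum_i\lambda_i\min_{\pi\in\Pi(\nu,\alpha^i)}\int G_{\Phi_i}\,\mathrm d\pi,
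$$
where $\Pi$ denotes the set of couplings. By (4.12), $\Psi_\alpha(\nu)-\min\Psi_\alpha\le2(2\mathcal W(\nu,\rho)+\tau)^2$. The triangle inequality gives $\min\Psi_\alpha\ge(\varepsilon\sqrt V-\tau)^2$. Combine these bounds with (1) and (2.2).

(3) The square roots of $L$ and of the optimal cost change by $O(\tau)$ by the triangle inequality. So does $\|D\|$, by the proof of (1). All three numbers are $O(\varepsilon)$, and $U=2L-\|D\|^2$. ∎

## 5 Explicit Examples

We identify $\mathbb R^2$ with $\mathbb C$. Choose $w_j\in\mathbb C$ with $|w_j|\le1$ and $\sum_j\lambda_jw_j=0$, and set
$$
u_j(z)=w_j\bar z,\qquad\varphi_j(z)=\tfrac12\operatorname{Re}(\bar w_jz^2).
$$
The functions $\frac12|z|^2+\varphi_j$ are convex with weighted sum $\frac12|z|^2$. By the duality identity in the proof of Proposition 4.10(2), any compactly supported $\rho$ is therefore a barycenter of the measures $(\mathrm{id}+u_j)_\#\rho$. To apply Section 4.2, we cut off $\varphi_j$ away from $\operatorname{supp}\rho$.

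Write $1+\varepsilon^2\bar w_kw_j=m_{kj}r_{kj}$ with $m_{kj}>0$ and $|r_{kj}|=1$, and let $\beta_{kj}=\varepsilon(\bar w_k+\bar w_j)$. Then
$$
T_k(z)\cdot T_j(z')=m_{kj}\operatorname{Re}(\bar r_{kj}\bar zz')+\operatorname{Re}(\beta_{kj}zz').\tag{5.1}
$$

### 5.1 Ellipses

Let $\rho$ be uniform on the unit circle or the unit disk. Take $N=3$, equal weights and $w_j=e^{2\pi\mathrm ij/3}$. The contracted inputs are three hollow or filled ellipses.

**Proposition 5.1.** *The certified and actual relative errors have the following leading terms.*

| | circle | disk |
|---|---|---|
| certificate $\eta-1$ | $3\varepsilon^2/4$ | $3\varepsilon^2/4$ |
| reference algorithm | $\varepsilon^4/4$ | $\varepsilon^4/4$ |
| pairwise algorithm | $\varepsilon^4/8$ | $\varepsilon^6/16$ |
| double averaging | $\varepsilon^6/4$ | $\varepsilon^6/4$ |

*Moreover, $\min\Psi_\varepsilon-L-\frac12\langle D,AD\rangle\sim\frac3{16}V\varepsilon^6$. Hence all orders in Theorem 4.9 are sharp.*

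*Proof.* By (5.1), the bilinear form $T_k(z)\cdot T_j(r_{kj}z')$ is symmetric, and positive definite for small $\varepsilon$. So the linear map $T_k(z)\mapsto T_j(r_{kj}z)$ is the gradient of a convex function and is optimal. We have $r_{k,k\pm1}=e^{\pm\mathrm i\gamma}$ with
$$
\gamma=\arg(1+\varepsilon^2e^{2\pi\mathrm i/3})=\tfrac{\sqrt3}2\varepsilon^2+\tfrac{\sqrt3}4\varepsilon^4+O(\varepsilon^6).
$$
It follows that $AZ=aZ$ and $Au=bu$, where
$$
a=\frac{1+2\cos\gamma}3=1-\frac{\varepsilon^4}4-\frac{\varepsilon^6}4+O(\varepsilon^8),\qquad b=\frac{1+2\cos(2\pi/3-\gamma)}3=\frac{\varepsilon^2}2+\frac{3\varepsilon^4}8+O(\varepsilon^6).
$$
The functions $Z$ and $u$ are orthogonal and have squared norm $V$. Since $L=\langle X,(I-A)X\rangle$ and $U=\langle X,(I-A^2)X\rangle$, we get
$$
\frac LV=1-a+\varepsilon^2(1-b),\qquad\frac UV=1-a^2+\varepsilon^2(1-b^2),\qquad\frac{\langle D,AD\rangle}V=a(1-a)^2+\varepsilon^2b(1-b)^2.
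$$
This gives the first row and the claim about the optimal value.

From $Au=bu$ and (4.10), we read off $e_k=u_k/2$, which is a gradient. On the circle, $\|u_k^\perp\|^2=V/2$. The three entries of order four now follow from Theorem 4.9.

On the disk, $AX=a(Z+(\varepsilon b/a)u)$, so Lemma 4.8 shows that $\tilde\nu$ is within $O(\varepsilon^{9/2})$ of the dilation of $\rho$ by $a$. In both cases, $A^2X=a^2Z+O(\varepsilon^5)$. A dilation of $\rho$ by $c>0$ has distance $|1-c|\sqrt V$ from $\rho$. Hence (2.2) gives the remaining entries. ∎

### 5.2 Polygons

Finally, we show that the higher orders cannot hold uniformly over all inputs.

**Proposition 5.2.** *Let $\rho$ be uniform on the $n$-th roots of unity, and take*
$$
\lambda=(\tfrac14,\tfrac14,\tfrac12),\qquad w=(1,\mathrm i,-\tfrac{1+\mathrm i}2),\qquad\varepsilon^2=\frac{4\pi}{3n}.
$$
*As $n\to\infty$, both $R(\tilde\nu)$ and $R(\check\nu)$ are at least $(\frac3{32}+o(1))\varepsilon^2$.*

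*Proof.* Write (5.1) as $m_{kj}p+g$, where $p=\operatorname{Re}(\bar r_{kj}\bar zz')$ and $g=\operatorname{Re}(\beta_{kj}zz')$. Let $c$ be the maximum of $p$ over pairs of roots of unity. The product $pg$ is a real-linear function of $z^2$ and $z'^2$, so it has mean zero under every self-coupling if $n\ge3$. Therefore
$$
\mathbb E(m_{kj}p+g)=m_{kj}c+\mathbb E\big[(m_{kj}-g/c)(p-c)\big].
$$
For large $n$, the first factor in the bracket is positive. Hence the optimal self-coupling is the rotation by the multiple of $\theta=2\pi/n=\frac32\varepsilon^2$ nearest to $\arg r_{kj}$.

The arguments of $r_{12},r_{13},r_{23}$ are asymptotic to $2\theta/3$, $-\theta/3$, $\theta/3$. They are rounded to $\theta,0,0$. It follows that, up to $O(\varepsilon^3)$, both $AX(k,\cdot)$ and $A^2X(k,\cdot)$ are the rotations by $\theta/4$, $-\theta/4$, $0$ for $k=1,2,3$.

Half of the mass of either mixture thus lies at distance $(\frac38+o(1))\varepsilon^2$ from $\operatorname{supp}\rho$. Since $V=3/4$, the claim follows from (2.2). ∎

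So the order in Theorem 4.5(1) is attained by the actual error on discrete inputs. These inputs discretize a smooth instance with $\tau$ of order $\varepsilon^2$. Hence the term $\tau^2/\varepsilon^2$ in Proposition 4.10 is attained as well.

## 6 Conclusion

We determined the accuracy of the reference and pairwise algorithms as the inputs approach their barycenter. For every instance, the leading term of the certificate is a curvature term, and the optimum lies asymptotically at one third of the certified interval whenever this term is nonzero. For smooth instances, the actual errors have order four or six, and a second application of the averaging matrix always achieves order six.

These results are asymptotic, and the higher orders require a fine discretization. We have not tested how much double averaging gains on coarse pixel data. It also remains open how much smoothness Theorem 4.9 really needs, and whether there is an analogue for $p=1$, where our use of the quadratic cost breaks down.

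## References

[1] M. Agueh, G. Carlier. Barycenters in the Wasserstein space. *SIAM J. Math. Anal.* 43, 2011.

[2] A. Ahidar-Coutrix, T. Le Gouic, Q. Paris. Convergence rates for empirical barycenters in metric spaces: curvature, convexity and extendable geodesics. *Probab. Theory Related Fields* 177, 2020.

[3] J. M. Altschuler, E. Boix-Adserà. Wasserstein barycenters are NP-hard to compute. arXiv:2101.01100.

[4] P. C. Álvarez-Esteban, E. del Barrio, J. A. Cuesta-Albertos, C. Matrán. A fixed-point approach to barycenters in Wasserstein space. *J. Math. Anal. Appl.* 441, 2016.

[5] L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures.* Birkhäuser, 2nd edition, 2008.

[6] A. Aussedat. On the structure of the geometric tangent cone to the Wasserstein space. *J. Differential Equations*, 2025.

[7] S. Balakrishnan, T. Manole. Stability bounds for smooth optimal transport maps and their statistical implications. Preprint, 2025.

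[8] E. Boissard, T. Le Gouic, J.-M. Loubes. Distribution's template estimate with Wasserstein metrics. *Bernoulli* 21, 2015.

[9] S. Borgwardt. An LP-based, strongly-polynomial 2-approximation algorithm for sparse Wasserstein barycenters. arXiv:1704.05491.

[10] C. Brizzi, G. Friesecke, T. Ried. $p$-Wasserstein barycenters. *Nonlinear Anal.*, 2025.

[11] S. Chewi, T. Maunu, P. Rigollet, A. J. Stromme. Gradient descent algorithms for Bures–Wasserstein barycenters. arXiv:2001.01700.

[12] M. Cuturi, A. Doucet. Fast computation of Wasserstein barycenters. *ICML*, 2014.

[13] D. G. Ebin, J. Marsden. Groups of diffeomorphisms and the motion of an incompressible fluid. *Ann. of Math.* 92, 1970.

[14] N. Gigli. Second order analysis on $(\mathcal P_2(M),W_2)$. *Mem. Amer. Math. Soc.* 216, 2012.

[15] W. Li, R. H. Nochetto. Quantitative stability and error estimates for optimal transport plans. arXiv:2004.05299.

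[16] J. von Lindheim. Simple approximative algorithms for free-support Wasserstein barycenters. arXiv:2203.05267.

[17] J. von Lindheim. Approximative algorithms for multi-marginal optimal transport and free-support Wasserstein barycenters. arXiv:2202.00954.

[18] J. Lott. Some geometric calculations on Wasserstein space. *Comm. Math. Phys.* 277, 2008.

[19] C. Moosmüller, A. Cloninger. Linear optimal transport embedding: provable Wasserstein classification for certain rigid transformations and perturbations. *Inf. Inference* 12, 2023.

[20] F. Otto. The geometry of dissipative evolution equations: the porous medium equation. *Comm. Partial Differential Equations* 26, 2001.

[21] X. Pennec. Curvature effects on the empirical mean in Riemannian and affine manifolds: a non-asymptotic high concentration expansion in the small-sample regime. Preprint, 2019.

[22] A. Singer, H.-T. Wu. Vector diffusion maps and the connection Laplacian. *Comm. Pure Appl. Math.* 65, 2012.

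[23] J. Wang, W. Xie. Closing the gap: efficient algorithms for discrete Wasserstein barycenters. arXiv:2511.04607.

[24] M. Werenski, B. Mallery, S. Aeron, J. M. Murphy. Linearized Wasserstein barycenters: synthesis, analysis, representational capacity, and applications. arXiv:2410.23602.
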